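# Equivariant Algorithms for the Strong-Uncorrelating Transform Can Separate Rectilinear Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong-uncorrelating transform does not distinguish sources with equal circularity coefficients, such as two BPSK signals. This paper shows that the equivariant algorithm of Douglas, Eriksson, and Koivunen for tracking this transform can nevertheless separate them. We consider noiseless mixtures of bounded i.i.d. sources, small step sizes, and initial matrices from which the averaged algorithm reaches the transform. An analysis shows that the rectilinear outputs rotate slowly according to an explicit differential equation in their fourth-order cumulants. For almost every such initial matrix, the unmodified algorithm separates two rectilinear sources whose kurtoses have a negative sum, or three with a common negative kurtosis. After a change of two gains, it separates any number whose kurtoses share a known sign. In these cases, for step sizes $\mu_0(k+1)^{-\alpha}$ with $\mu_0\to0$, the probability of separation tends to one if $0<\alpha\le1/2$ and to zero if $1/2<\alpha\le1$. With the same slowly decreasing steps, the algorithm almost surely does not settle on transforms that extract a source whose circularity coefficient is repeated and less than one.

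## 1 Introduction

Many communication signals, including BPSK and PAM, are *rectilinear*: they are real-valued up to a fixed phase. An antenna array often receives several of them at once, together with other signals, in a mixture

$$x(k)=As(k),\tag{1}$$

where $A$ is an invertible complex $(m\times m)$ matrix. Throughout, the vectors $s(k)$ are bounded and i.i.d., with independent zero-mean entries. They are normalized so that $E\{ss^H\}=I$ and $E\{ss^T\}=\Lambda$, where $\Lambda$ is diagonal and holds the circularity coefficients $1\ge\lambda_1\ge\dots\ge\lambda_m\ge0$. Let $n$ be the number of coefficients equal to one. The sources $s_1,\dots,s_n$ are then real, and we denote their kurtoses by $\kappa_p=E\{s_p^4\}-3$.

The strong-uncorrelating transform whitens $x(k)$ and diagonalizes its pseudo-covariance. It separates the sources when the $\lambda_i$ are distinct [2], but it leaves rectilinear sources mixed by an arbitrary real orthogonal matrix [2,3]. This matrix is normally identified by a method designed around higher-order statistics, such as [4].

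In [1], Douglas, Eriksson, and Koivunen track the transform with the algorithm

$$y(k)=W(k)x(k),\qquad W(k+1)=\big[I+\mu_kM(y(k))\big]W(k),\tag{2}$$

where $M(y)=I-yy^H-\mathrm{tri}[yy^T]$ and $\mathrm{tri}[\cdot]$ keeps the lower triangle, including the diagonal. They prove local stability for distinct positive coefficients. In their experiment with two BPSK sources and one 16-QAM source, the BPSK signals remain mixed, as second-order theory predicts. We ask whether they stay mixed if the algorithm is left running.

The averaged algorithm cannot answer this question, because every rotation of the BPSK pair is one of its stationary points. Katzenberger [5] studied noise-driven motion along manifolds of stationary points by means of the limit map of the averaged flow. Li, Wang, and Arora [6] applied his method to stochastic gradient descent over $O(\mu^{-2})$ iterations, including cases in which the limiting motion is deterministic. Related drift in linear autoencoders is studied in [7]. We use the method of [5,6]. Those results concern bounded intervals of slow time, and they do not address source separation.

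This paper computes the slow motion of (2) and controls the iterates for all time. The motion contains the rotation term of the cubic EASI algorithm of Cardoso and Laheld [4], although $M(y)$ is only quadratic. Under the kurtosis, initialization, and step size conditions of Section 3, it leads to exact separation. To our knowledge, previous separation guarantees for (2) all require distinct circularity coefficients.

## 2 The Slow Rotation of the Rectilinear Outputs

We allow two gains $\beta,\gamma>0$ by setting

$$M(y)=G\circ\big(I-yy^H-\mathrm{tri}[yy^T]\big).\tag{3}$$

Here $\circ$ is the entrywise product, and $G$ has entries $1$ above, $\gamma$ on, and $\beta$ below the diagonal. The algorithm of [1] is the case $\beta=\gamma=1$. The averaged differential equation for the combined matrix $C=WA$ is

$$\frac{dC}{dt}=\Big[G\circ\big(I-CC^H-\mathrm{tri}[C\Lambda C^T]\big)\Big]C.\tag{4}$$

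Let $\mathcal U$ be the group of unitary matrices $U$ with $U\Lambda U^T=\Lambda$. Such a matrix commutes with $\Lambda^2$. It therefore has one real orthogonal block for each distinct positive coefficient, and one unitary block for the zero coefficients. The ordered, scaled strong-uncorrelating solutions sought in [1] form the manifold

$$\mathcal M=\{C_*U:U\in\mathcal U\},\qquad C_*=(I+\Lambda)^{-1/2}.$$

Let $\mathcal B$ be the set of initial matrices from which (4) converges to $\mathcal M$.

The step sizes $\mu_k\ge0$ are deterministic. Fix any integer $\nu\ge2$ and put $\varepsilon=\sum_k\mu_k^{\nu+1}$. An event holds *with high probability* if its probability tends to one as $\varepsilon\to0$, uniformly over the step sequences considered. The source distribution, the gains, and $C(0)$ are held fixed. This convention covers a constant step $\mu\to0$ used for $O(\mu^{-2})$ iterations. By choice of $\nu$, it also covers $\mu_k=\mu_0(k+1)^{-\alpha}$ with $\alpha>0$ and $\mu_0\to0$.

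The next two theorems describe the fast and slow behavior of the algorithm. All proofs are given in the Appendix.

**Theorem 1.** *For every $\Lambda$, the set $\mathcal B$ is an open neighborhood of $\mathcal M$. The solution of (4) starting at $C\in\mathcal B$ has a limit $\Phi(C)$, and $\Phi:\mathcal B\to\mathcal M$ is a smooth submersion. For $C(0)\in\mathcal B$ and $\eta>0$, there is a $t_0$ such that the following hold with high probability:*

*(a) All iterates lie in $\mathcal B$, and $\|C(k)-\Phi(C(k))\|\le\eta$ whenever $\sum_{l<k}\mu_l\ge t_0$.*

*(b) If $\sum_k\mu_k=\infty$, then $C(k)-\Phi(C(k))\to0$.*

Suppose that $n\ge2$. The first $n$ rows of $\Phi(C)$ have the form $[\Psi(C)\ \ 0]/\sqrt2$ with $\Psi(C)\in O(n)$. Thus $\Psi$ is the residual mixing of the rectilinear sources. For $Q=[q_{ip}]\in O(n)$, the fourth-order cumulants of $z=Q[s_1\cdots s_n]^T$ are

$$\kappa_{ijlr}=\sum_{p=1}^n\kappa_p\,q_{ip}q_{jp}q_{lp}q_{rp}.$$

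Define a skew-symmetric matrix $\Omega(Q)$ by

$$\Omega_{ij}=-a(\kappa_{iiij}-\kappa_{ijjj})-b\Big(\sum_{l<i\ \text{or}\ l>j}\kappa_{ijll}-\sum_{i<l<j}\kappa_{ijll}\Big),\qquad i<j,\tag{5}$$

where

$$a=\frac{\beta\gamma}{2\beta+1}\cdot\frac{4\gamma-2\beta-1}{4\gamma+2\beta+1},\qquad b=\frac{\beta(2\beta-1)}{4(2\beta+1)}.\tag{6}$$

For the algorithm of [1], $a=1/21$ and $b=1/12$.

**Theorem 2.** *Let $C(0)\in\mathcal B$ and $\tau_k=\sum_{l<k}\mu_l^2$, and let $Q(\tau)$ solve*

$$\frac{dQ}{d\tau}=\Omega(Q)Q,\qquad Q(0)=\Psi(C(0)).\tag{7}$$

*(a) For any $T,\eta>0$, with high probability $\|\Psi(C(k))-Q(\tau_k)\|\le\eta$ for all $k$ with $\tau_k\le T$.*

*(b) Suppose that $Q(\tau)$ tends to an exponentially stable stationary point $Q_\infty$ and that $\sum_k\mu_k^2=\infty$. Then, with high probability, the first $n$ rows of $C(k)$ converge to $[Q_\infty\ \ 0]/\sqrt2$.*

*Remark.* Each sample disturbs both the output powers and the output correlations. The two disturbances are correlated through fourth-order moments, and the algorithm removes them at different rates. Because the corrections do not commute, a rotation of order $\mu^2$ remains. There is no conflict with [2,3], since $W(k)$ is not a function of the sample covariance and pseudo-covariance alone.

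## 3 Separation of Sources with Equal Circularity Coefficients

We say that a run *separates the rectilinear sources* if the first $n$ rows of $C(k)$ converge to $[\Pi\ \ 0]/\sqrt2$ for a signed permutation matrix $\Pi$.

**Theorem 3.** *Every signed permutation is a stationary point of (7). It is exponentially stable if and only if $a(\kappa_p+\kappa_r)<0$ for all $p\ne r$. Now assume one of the following:*

1. *$\beta=\gamma=1$, $n=2$, and $\kappa_1+\kappa_2<0$;*
2. *$\beta=\gamma=1$, $n=3$, and $\kappa_1=\kappa_2=\kappa_3<0$;*
3. *$\beta=1/2$, $n\ge2$ is arbitrary, and $(2\gamma-1)\kappa_p<0$ for all $p\le n$.*

*Then the following hold for Lebesgue-almost every $C(0)\in\mathcal B$.*

*(a) If $\sum_k\mu_k^2=\infty$, the algorithm separates the rectilinear sources with high probability.*

*(b) If $\sum_k\mu_k=\infty$ and $\sum_k\mu_k^2\le T$ for a fixed $T$, then with high probability it does not.*

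*If $n=m$ and $A$ is real, the same conclusions hold for almost every real matrix $W(0)$, with no basin assumption.*

*Remark.* For $\mu_k=\mu_0(k+1)^{-\alpha}$, part (a) applies when $0<\alpha\le1/2$, and part (b) applies when $1/2<\alpha\le1$. In this small-step limit, separation requires violating the usual Robbins–Monro condition $\sum_k\mu_k^2<\infty$.

*Remark.* Case 3 with $\gamma=1$ changes the algorithm of [1] only by halving the entries of $M$ below the diagonal. It covers any number of BPSK and uniform PAM sources. For real data, $\beta=\gamma=1/2$ gives the natural gradient whitening rule of [8] up to scaling, and then $a=b=0$. Raising the diagonal gain of that rule makes it separate sub-Gaussian sources, and lowering it makes it separate super-Gaussian sources.

Repeated coefficients below one behave differently.

**Theorem 4.** *Suppose that $\lambda_p<1$ is a repeated coefficient. Let $\mathcal S_p\subset\mathcal M$ be the set of solutions for which some output is a multiple of $s_p$. There is an $\eta>0$ such that, for every $C(0)$ and every step sequence with $\mu_k\to0$ and $\sum_k\mu_k^2=\infty$,*

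$$\limsup_{k\to\infty}\ \mathrm{dist}(C(k),\mathcal S_p)\ge\eta\qquad\text{almost surely}.$$

*Remark.* At a separating solution, one sample rotates a pair with common coefficient $\lambda$ by a random angle of order $\mu(1-\lambda)$. This first-order fluctuation vanishes only for rectilinear sources.

## 4 An Example from Wireless Communications

Consider the noiseless version of the clustering task in [1], with two BPSK sources and one 16-QAM source. Here $\{\lambda_i\}=\{1,1,0\}$ and $\kappa_1=\kappa_2=-2$. Starting in $\mathcal B$, the unmodified algorithm isolates the 16-QAM source on the time scale $1/\mu$.

Let $\theta$ be the residual mixing angle of the BPSK pair. Equation (7) becomes $d\theta/d\tau=-\frac1{21}\sin4\theta$, as shown in (16) below. For $|\theta(0)|<\pi/4$, its solution is

$$\tan2\theta(\tau)=e^{-4\tau/21}\tan2\theta(0),\qquad\tau=\mu^2k.$$

The limiting time constant is therefore $21/(4\mu^2)$ samples. This is about $10^5$ samples for $\mu=0.007$ and $5\times10^8$ samples for $\mu=10^{-4}$, the two step sizes used in [1]. The BPSK constellations shown there were recorded at $\tau\le2.5\times10^{-4}$, when the rotation is negligible.

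These figures come from the limiting equation and are not simulation results. The experiment in [1] also includes sensor noise, which can split the repeated coefficient and is not covered by our theorems.

## 5 Conclusions

The equivariant strong-uncorrelating algorithm contains a slow fourth-order separation mechanism. For bounded, noiseless sources and under the conditions of Theorem 3, it resolves the orthogonal ambiguity among rectilinear sources. We have not determined the size of $\mathcal B$ for complex mixtures. For the unmodified gains, almost-everywhere convergence of (7) to separation is proved only in cases 1 and 2, while the local stability criterion holds for every $n$.

## Appendix

Below, $K$ and $c$ denote positive constants that do not depend on the step sequence. We write $E_k$ for expectation given the samples before time $k$. In the proofs of Theorems 1–3, $\varepsilon$ is small, and hence so is $\bar\mu=\sup_k\mu_k$.

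**Proof of Theorem 1.** Let $D=\mathrm{diag}(d_i)$ with $d_i=\lambda_i/(1+\lambda_i)\in[0,\frac12]$. Put $C=(I+\Delta)C_s$ with $C_s\in\mathcal M$. The linearization of (4) is $\dot\Delta=-J\Delta$, where

$$J\Delta=G\circ\big(\Delta(I-D)+(I-D)\Delta^H+\mathrm{tri}[\Delta D+D\Delta^T]\big).$$

The operator $J$ multiplies $\mathrm{Re}\,\Delta_{ii}$ by $2\gamma$ and $\mathrm{Im}\,\Delta_{ii}$ by $2\gamma d_i$. For $i<j$, it acts on the real and imaginary parts of $(\Delta_{ij},\Delta_{ji})$ by

$$\begin{bmatrix}1-d_j&1-d_i\\ \beta&\beta\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1-d_j&-(1-d_i)\\ -\beta(1-2d_j)&\beta\end{bmatrix},$$

respectively. (The equations for the imaginary parts differ from those printed in [1], without affecting the stability conclusion there.)

Both traces are positive, and the determinants are $\beta(d_i-d_j)\ge0$ and $\beta(d_i+d_j-2d_id_j)\ge0$. There is thus one zero eigenvalue for each equal pair, another for each pair of zero coefficients, and one for each zero coefficient. Their number is $\dim\mathcal U$. All other eigenvalues of $J$ have positive real part.

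We use the following standard result [9,10]. Suppose that a smooth flow $\phi_t$ has a compact manifold of stationary points whose transverse eigenvalues all have negative real part. Then its basin is open, and the limit map $\Phi$ is a smooth submersion. Moreover, on compact subsets of the basin,

$$\|\phi_t(C)-\Phi(C)\|\le Ke^{-ct}\delta(C),\qquad\delta(C)=\|C-\Phi(C)\|.$$

This gives the deterministic assertions.

Since $\Phi\circ\phi_t=\Phi$ and $\Phi$ fixes $\mathcal M$, its derivative at $C_s$ maps $\Delta C_s$ to $(\mathcal P\Delta)C_s$. Here $\mathcal P$ is the projection onto $\ker J$ along the range of $J$. For later use, if $i<j$ and $d_i=d_j=d$, then

$$\mathrm{Re}(\mathcal P\Delta)_{ij}=-\mathrm{Re}(\mathcal P\Delta)_{ji}=\frac{\beta\,\mathrm{Re}\,\Delta_{ij}-(1-d)\,\mathrm{Re}\,\Delta_{ji}}{\beta+1-d}.\tag{8}$$

Let $\mathcal K\subset\mathcal B$ be a compact neighborhood of the union of $\mathcal M$ and the forward orbit of $C(0)$. Let $N$ be the first time at which $C(k)\notin\mathcal K$. For a large fixed $t_*$, define the smooth function

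$$L(C)=\int_0^{t_*}\|\phi_t(C)-\Phi(C)\|^2dt.$$

On $\mathcal K$ we have $c\delta^2\le L\le K\delta^2$. The derivative of $L$ along (4) is $\|\phi_{t_*}(C)-\Phi(C)\|^2-\delta^2\le-cL$.

Write $L_k=L(C(k))$. Since $L$ is smooth and nonnegative, $\|\nabla L\|^2\le KL$ near $\mathcal K$. The second-order Taylor remainder of $L^\nu$ over one step is therefore at most $K\mu_k^2(L_k+\mu_k^2)^{\nu-1}$. Young's inequality gives, for $k<N$,

$$E_k\{L_{k+1}^\nu\}\le(1-c\mu_k)L_k^\nu+K\mu_k^{\nu+1}.$$

Consequently $L_{k\wedge N}^\nu+K\sum_{l\ge k}\mu_l^{\nu+1}$ is a nonnegative supermartingale, and

$$\sum_k\mu_kE\{L_k^\nu1_{k<N}\}\le K.\tag{9}$$

Choose $\eta'>0$ so small that the set $\{C\in\mathcal K:L\le\eta'\}$ lies in the interior of $\mathcal K$ and has $\delta\le\eta$. Choose $t_0$ so that $L(\phi_t(C(0)))\le\eta'/2$ for $t\ge t_0$, and fix $t_1>t_0$.

Up to the time when $\sum_{l<k}\mu_l$ reaches $t_1$, the accumulated noise in (2), stopped at $N$, has variance $O(\bar\mu)$. By the inequalities of Doob and Gronwall, the iterates follow (4) uniformly over this period, with an error tending to zero in probability. By the supermartingale maximal inequality, the probability that $L_k$ later exceeds $\eta'$ is at most

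$$\big[L(\phi_{t_1}(C(0)))/\eta'\big]^\nu+o(1).$$

A small step from $\{C\in\mathcal K:L\le\eta'\}$ cannot leave $\mathcal K$. Since $t_1$ is arbitrary, both $N=\infty$ and (a) hold with high probability.

On $\{N=\infty\}$, the sequence $L_k$ converges almost surely. If $\sum_k\mu_k=\infty$, then (9) forces its limit to be zero. This proves (b). ∎

**Proof of Theorem 2.** We first compute the effect on $\Psi$ of one step taken from $\mathcal M$.

*First-order term.* Expand

$$\psi(X):=\Psi((I+X)C_*)=I+\psi_1(X)+\psi_2(X)+O(\|X\|^3),$$

where $\psi_1$ is linear and $\psi_2$ is quadratic over the reals. By (8) with $d=\frac12$, the skew-symmetric matrix $\psi_1(X)$ is given by

$$\psi_1(X)_{ij}=\frac{\mathrm{Re}(\beta X_{ij}-\frac12X_{ji})}{\rho},\qquad i<j\le n,\qquad\rho=\beta+\tfrac12.\tag{10}$$

The flow (4) commutes with right multiplication by $\mathcal U$. Hence $\Psi((I+X)C_s)=\psi(X)Q$ for $C_s\in\mathcal M$ and $Q=\Psi(C_s)$.

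At $C_s$, the output is $y=(z/\sqrt2,\,y')$. Here $z$ is real and white, $y'$ is independent of $z$, and both have mean zero. The leading $(n\times n)$ block of $M(y)$ is

$$X=-\Gamma\circ(zz^T-I),\tag{11}$$

where $\Gamma$ has entries $\frac12$ above, $\gamma$ on, and $\beta$ below the diagonal. We identify such a block with its extension by zeros. By (10), $\psi_1$ annihilates $\Gamma\circ H$ for every real symmetric $H$. Therefore

$$\psi_1(M(y))=0\quad\text{for every sample.}\tag{12}$$

*Removal of the other sources.* Write $M(y)=X+X'+X''$, where $X'$ is the trailing diagonal block and $X''$ consists of the off-diagonal blocks. The term $X$ has mean zero and depends only on $z$. The term $X'$ depends only on $y'$, and $X''$ is real-bilinear in $(z,y')$. All mixed second moments of the three terms thus vanish, and

$$E\{\psi_2(M(y))\}=E\{\psi_2(X)\}+E\{\psi_2(X')\}+E\{\psi_2(X'')\}.$$

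Block-diagonal matrices evolve blockwise under (4), so $\psi_2(X')=0$.

Let $S=\mathrm{diag}(S_1,I)$, where $S_1$ is an $(n\times n)$ diagonal sign matrix. The flow commutes with $C\mapsto SCS$, so $\psi_2(SX''S)=S_1\psi_2(X'')S_1$. Replacing $X''$ by $SX''S$ amounts to replacing $z$ by $S_1z$, which preserves the second moments of $X''$. Hence $E\{\psi_2(X'')\}$ commutes with every $S_1$ and is diagonal. It is also skew-symmetric, because $\psi$ is orthogonal and $\psi_1(X'')=0$. It is therefore zero.

*Second-order term.* Start (4) at $(I+hX)C_*$, with $h$ small. Its leading block is $Z/\sqrt2$, where $Z$ is real and

$$\dot Z=-\big[\Gamma\circ(ZZ^T-I)\big]Z.\tag{13}$$

Write $Z(t)=I+hX(t)+h^2Y(t)+O(h^3)$, so that $X(0)=X$ and $Y(0)=0$. From (11) and (13),

$$X_{ij}(t)=e^{-\rho_{ij}t}X_{ij},\qquad\rho_{ii}=2\gamma,\qquad\rho_{ij}=\rho\quad(i\ne j).$$

Equation (13) also gives $\psi_1(\dot ZZ^{-1})=0$. The terms of order $h^2$ in this identity yield $\psi_1(\dot Y)=\psi_1(\dot X(t)X(t))$.

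Because $\Psi$ is constant along the flow, $\psi_2(X)=\psi_1(Y(t))+\psi_2(X(t))$ for every $t$. Letting $t\to\infty$, we obtain

$$\psi_2(X)=\psi_1\Big(\int_0^\infty\dot X(t)X(t)\,dt\Big).$$

Let $B$ be the expectation of this integral. For $i\ne j$, (11) gives $E\{X_{il}X_{lj}\}=\Gamma_{il}\Gamma_{lj}\kappa_{ijll}$. Thus

$$\begin{aligned}B_{ij}&=-\sum_l\frac{\rho_{il}}{\rho_{il}+\rho_{lj}}\Gamma_{il}\Gamma_{lj}\kappa_{ijll}\\&=-\gamma\Gamma_{ij}\frac{2\gamma\kappa_{iiij}+\rho\kappa_{ijjj}}{2\gamma+\rho}-\frac12\sum_{l\ne i,j}\Gamma_{il}\Gamma_{lj}\kappa_{ijll}.\end{aligned}$$

For $i<j$, (10) now gives

$$\psi_1(B)_{ij}=-\frac{\beta\gamma}{2\rho}\,\frac{2\gamma-\rho}{2\gamma+\rho}(\kappa_{iiij}-\kappa_{ijjj})-\frac1{2\rho}\sum_{l\ne i,j}\Big(\beta\Gamma_{il}\Gamma_{lj}-\tfrac12\Gamma_{jl}\Gamma_{li}\Big)\kappa_{ijll}.$$

The last bracket equals $-\beta(2\beta-1)/4$ if $i<l<j$, and $\beta(2\beta-1)/4$ otherwise. Comparison with (5)–(6) shows that

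$$E\{\psi_2(M(y))\}=\Omega(Q).\tag{14}$$

*Accumulation of errors.* Put $\Psi_k=\Psi(C(k))$ and $e_k=(\delta(C(k))+\mu_k)1_{k<N}$. For $k<N$, expand $\Psi_{k+1}$ about $C(k)$ to second order.

The linear term has conditional mean exactly zero, since $\Psi$ is constant along (4). By (12) at $\Phi(C(k))$ and smoothness, its size is $O(\mu_k\delta(C(k)))$. By (14), the quadratic term has conditional mean $\mu_k^2[\Omega(\Psi_k)\Psi_k+O(\delta(C(k)))]$. The remainder is $O(\mu_k^3)$. Hence

$$\Psi_{k+1}=\Psi_k+\mu_k^2\Omega(\Psi_k)\Psi_k+\xi_k+\xi_k',\tag{15}$$

where $E_k\{\xi_k\}=0$, $\|\xi_k\|\le K\mu_ke_k$, and $\|\xi'_k\|\le K\mu_k^2e_k$. Set $\xi_k=\xi_k'=0$ for $k\ge N$.

We finish with a pseudotrajectory argument of the type used in [11]. Divide the indices into consecutive windows $I_j$ with $1\le\sum_{I_j}\mu_k^2\le2$. If $\sum_k\mu_k^2<\infty$, allow a final window with a smaller sum. Let $R_j$ be the supremum of the norms of the partial sums of $\xi_k+\xi_k'$ over $I_j$. The Burkholder–Davis–Gundy and Hölder inequalities give

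$$E\{R_j^{2\nu}\}\le K\sum_{k\in I_j}\mu_k^2E\{e_k^{2\nu}\}.$$

Summing and using (9), we find $\sum_jE\{R_j^{2\nu}\}\le K\bar\mu$.

Put $\zeta_j=R_j+\sup_{I_j}\mu_k^2$. Then $\sup_j\zeta_j\to0$ in probability as $\varepsilon\to0$. If there are infinitely many windows, then also $\zeta_j\to0$ almost surely as $j\to\infty$.

On $\{N=\infty\}$, apply Gronwall's inequality to (15). Throughout window $j$, the iterates $\Psi_k$ stay within $K\zeta_j$ of the solution of (7) restarted at the beginning of that window. Concatenating at most $T+1$ windows proves (a).

For (b), choose local coordinates centered at $Q_\infty$, and a norm that decreases at least as fast as $e^{-c\tau}$ along (7) in a small ball. By (a), with high probability some window starts in the ball of half that radius. While the iterates remain in the ball, their norms $r_j$ at the starts of the windows satisfy

$$r_{j+1}\le e^{-c}r_j+K\zeta_j.$$

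When $\sup_j\zeta_j$ is small, induction shows that they never leave the ball. Since $\zeta_j\to0$, we obtain $\Psi_k\to Q_\infty$. Theorem 1(b) completes the proof. ∎

**Proof of Theorem 3.** Let $Q=e^\Theta\Pi$ with $\Theta$ skew-symmetric, and let $\kappa_{(i)}$ be the kurtosis of the source that $\Pi$ assigns to output $i$. To first order in $\Theta$, and for distinct $i,j,l$,

$$\kappa_{iiij}=-\kappa_{(i)}\Theta_{ij},\qquad\kappa_{ijjj}=\kappa_{(j)}\Theta_{ij},\qquad\kappa_{ijll}=0.$$

The linearization of (7) is thus $\dot\Theta_{ij}=a(\kappa_{(i)}+\kappa_{(j)})\Theta_{ij}$. This proves the stability criterion, which is satisfied in all three cases.

We next show that in each case $Q(\tau)$ converges to a signed permutation for Haar-almost every $Q(0)$. We use a consequence of the center-stable manifold theorem [12]. For a smooth flow on a compact manifold, the points that converge to stationary points having an eigenvalue with positive real part form a null set.

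*Case 1.* Write

$$Q=\begin{bmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{bmatrix}\Pi.$$

Then $\kappa_{1112}-\kappa_{1222}=-\frac14(\kappa_1+\kappa_2)\sin4\theta$, so

$$\dot\theta=\tfrac a4(\kappa_1+\kappa_2)\sin4\theta.\tag{16}$$

Unless $\theta(0)$ is an odd multiple of $\pi/4$, the solution converges to a multiple of $\pi/2$.

*Case 2.* Here the second term of (5) is present. We combine a volume argument with a Lyapunov function on part of $O(3)$.

Rescale time so that the common kurtosis is $-1$, and put $T_{ijlr}=\sum_pq_{ip}q_{jp}q_{lp}q_{rp}$. For each cyclic permutation $(i,j,l)$ of $(1,2,3)$, define

$$u_l=T_{iiij}-T_{ijjj},\qquad v_l=T_{iijj}\ge0,\qquad w_l=T_{ijll}.$$

Then $\Omega_{ij}=\frac1{21}(u_l+\frac74w_l)$. Let $\sigma=v_1+v_2+v_3$. The identity $\sum_rT_{ijrr}=\delta_{ij}$ gives $T_{iiii}=1-\sigma+v_i$ and $T_{iiij}+T_{ijjj}=-w_l$. Differentiating $\sum_iT_{iiii}=3-2\sigma$ along (7), we obtain

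$$\dot\sigma=-\tfrac2{21}\,u\cdot\big(u+\tfrac74w\big).\tag{17}$$

The generator of rotations of rows $i$ and $j$ preserves Haar measure. It maps $u_l$ to $6v_l-T_{iiii}-T_{jjjj}$ and $w_l$ to $v_i-v_j$. The divergence of (7) is therefore $(10\sigma-6)/21$, which is at least $1/84$ where $\sigma\ge5/8$. Consider the set of points whose forward orbits remain in that region. The flow expands its measure exponentially, so it is null. Almost every orbit thus enters $\{\sigma<5/8\}$.

Orthogonality gives $\sum_{r,r'}T_{ijrr'}^2=T_{iijj}$. For $i\ne j$, this reads

$$v_l=2v_l^2+\tfrac12u_l^2+\tfrac32w_l^2+2w_i^2+2w_j^2.\tag{18}$$

Summing (18), and separately summing the three identities with $i=j$, gives

$$2\sigma=|u|^2+4|v|^2+11|w|^2,\qquad2\sigma-\sigma^2=|u|^2+3|v|^2+3|w|^2.$$

It follows that

$$4|w|^2=\tfrac12(\sigma^2-|v|^2)=v_1v_2+v_2v_3+v_3v_1,\qquad|u|^2=21|w|^2-2\sigma(2\sigma-1).\tag{19}$$

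We claim that

$$|u|^2\ge\tfrac{11}3|w|^2\qquad\text{whenever }\sigma\le\tfrac58.\tag{20}$$

For $\sigma\le\frac12$, this is immediate from (19). Otherwise put $r_0=\frac8{13}(2\sigma-1)$, so that $0<r_0\le\sigma/4$. Let $v_l$ be the largest entry of $v$, and put $r=\sigma-v_l$.

- If $r\ge\sigma/2$, then $|v|^2\le v_l\sigma\le\sigma^2/2$, and (19) gives $4|w|^2\ge\sigma^2/4$.
- If $r<\sigma/2$, then (19) gives $4|w|^2\ge v_lr=r(\sigma-r)$. By (18), $v_l(1-2v_l)\ge\frac32|w|^2\ge\frac38v_lr$, which implies $r\ge r_0$.

In both cases, $4|w|^2\ge r_0(\sigma-r_0)\ge\frac34\sigma r_0$. Thus $2\sigma(2\sigma-1)\le\frac{52}3|w|^2$, and (20) follows from (19).

Since $11/3>(7/4)^2$, equations (17) and (20) give $\dot\sigma\le-c|u|^2$ on $\{\sigma\le5/8\}$. An orbit that enters $\{\sigma<5/8\}$ therefore stays there. By LaSalle's principle and (20), it approaches the set where $u=w=0$.

On this set, (19) shows that either $v=0$, or one $v_l$ equals $\frac12$ and the others vanish. The first alternative gives a signed permutation. In the second, $T_{llll}=1$, so output $l$ is separated and the other two are mixed at the angle $\pi/4$. There are finitely many such points, so the orbit converges to one of them.

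At a point of the second kind, the rotations of the mixed pair form an invariant circle on which (16) holds. The point therefore has a positive eigenvalue, and such points attract only a null set.

*Case 3.* Now $b=0$ and $a=\gamma(2\gamma-1)/[4(2\gamma+1)]$. In the metric $\sum_{i<j}\Omega_{ij}^2$, equation (7) is the gradient ascent flow of $F/4$, where

$$F(Q)=\sum_{i,p}\omega_pq_{ip}^4,\qquad\omega_p=-a\kappa_p>0.$$

Every orbit of an analytic gradient flow on a compact manifold converges to a critical point [13]. It suffices to show that the Hessian of $F$ has a positive direction at every critical point other than a signed permutation. For equal weights, this is due to Jin [14], whose largest-entry argument we adapt.

Among the entries with $|q_{ip}|<1$, choose one that maximizes $\omega_pq_{ip}^2$. Relabel it as $q_{11}=t_0$, so that $0<|t_0|<1$. By orthogonality, $Q$ is the point $t=t_0$ of a curve in $O(n)$ of the form

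$$Q_t=\begin{bmatrix}t&\sqrt{1-t^2}\,g^T\\-\sqrt{1-t^2}\,f&H+tfg^T\end{bmatrix},$$

where $f$ and $g$ are unit vectors, $Hg=0$, and $H^Tf=0$. Along this curve,

$$F(Q_t)=\omega_1t^4+\chi(1-t^2)^2+(\text{a convex function of }t),\qquad\chi=\omega_1\sum_{j>1}f_j^4+\sum_{p>1}\omega_pg_p^4.$$

All entries in the first row and column of $Q$ have modulus less than one. By maximality, each $\omega_1f_j^2$ and each $\omega_pg_p^2$ is at most $\omega_1t_0^2/(1-t_0^2)$. Hence $\chi(1-t_0^2)\le2\omega_1t_0^2$, and

$$\frac{d^2}{dt^2}F(Q_t)\Big|_{t=t_0}\ge12\omega_1t_0^2-4\chi(1-3t_0^2)\ge4\omega_1t_0^2>0.$$

At a critical point, this is the required positive Hessian direction.

*Conclusion.* The map $\Psi$ is a submersion, so preimages of null sets are null. Thus, for almost every $C(0)\in\mathcal B$, the solution $Q(\tau)$ converges to an exponentially stable signed permutation without starting at one. Part (a) follows from Theorem 2(b). The compact arc $Q([0,T])$ contains no signed permutation, so part (b) follows from Theorems 1(b) and 2(a).

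Finally, let $n=m$ and let $C(0)$ be real, so that (4) reduces to (13). The function $\frac12\mathrm{tr}(ZZ^T)-\log|\det Z|$ has compact sublevel sets in $GL_n(\mathbb R)$. Its derivative along (13) is $-\sum_{i,j}\Gamma_{ij}\big[(ZZ^T-I)_{ij}\big]^2$. Every invertible real matrix therefore lies in $\mathcal B$.

The restriction of $\Phi$ to real matrices is a submersion near $\mathcal M$, because it is a retraction. It is then a submersion on all of $GL_n(\mathbb R)$, because $\Phi=\Phi\circ\phi_t$. The same null-set argument applies. ∎

**Proof of Theorem 4.** Let $\lambda=\lambda_p$, $d=\lambda/(1+\lambda)$, and $U(C)=C_*^{-1}\Phi(C)$. The set $\mathcal S_p$ is the disjoint union of the compact sets $\{C\in\mathcal M:|U_{ip}|=1\}$, over the indices $i$ with $\lambda_i=\lambda$. Near the $i$th set, define $V(C)=1-|U_{ip}(C)|^2$. This function is smooth, takes values in $[0,1]$, and is constant along (4). Taylor's formula gives

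$$E_k\{V(C(k+1))\}-V(C(k))=\mu_k^2h(C(k))+O(\mu_k^3)$$

near $\mathcal S_p$, where $h$ is continuous.

At a point of $\mathcal S_p$, one step changes $U$ to $[I+\mu\mathcal PM(y)+O(\mu^2)]U$. The rows of $U$ other than row $i$ are orthonormal and vanish in column $p$. Since $V=\sum_{r\ne p}|U_{ir}|^2$, we obtain

$$h=\sum_{j\ne i}E\big\{|(\mathcal PM(y))_{ij}|^2\big\}.$$

Choose $j\ne i$ with $\lambda_j=\lambda$. By (3) and (8),

$$\mathrm{Re}(\mathcal PM(y))_{ij}=\pm\frac{\beta(1-d)}{\beta+1-d}\Big[(1-\lambda)\,\mathrm{Re}\,y_i\,\mathrm{Re}\,y_j-(1+\lambda)\,\mathrm{Im}\,y_i\,\mathrm{Im}\,y_j\Big].$$

The outputs $y_i$ and $y_j$ are independent. Each has uncorrelated real and imaginary parts, with variances $\frac12$ and $(1-\lambda)/[2(1+\lambda)]$. The bracket therefore has mean square $(1-\lambda)^2/2>0$. By compactness, $h\ge2c>0$ on a closed $\eta$-neighborhood of $\mathcal S_p$.

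Fix a large $k_0$, and stop the process when it is first outside this neighborhood at or after time $k_0$. Until then,

$$V(C(k))\ge c(\tau_k-\tau_{k_0})+\Xi_k,$$

where $\Xi_k$ is a martingale with increments $O(\mu_k)$. Since $\sum_{k\ge k_0}\mu_k^2/\tau_{k+1}^2<\infty$, martingale convergence and Kronecker's lemma give $\Xi_k/\tau_k\to0$ almost surely. But $V\le1$ and $\tau_k\to\infty$, so the stopping time is almost surely finite. This holds for every large $k_0$, which proves the theorem. ∎
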